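# Uniformly Infine Polynomials, Contractible Manifolds and Undecidability of Convexity after a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We call a smooth map uniformly infine if its derivatives have uniformly bounded right inverses. In every dimension $d\ne4$, we prove that the solution sets of uniformly infine polynomial systems are, up to diffeomorphism, exactly the interiors of compact contractible manifolds. The same holds for the sets of minimizers of nonconstant polynomials satisfying the global Polyak–Łojasiewicz inequality. A uniformly infine polynomial in at most four variables becomes affine after a smooth change of variables, and this can fail in five or more variables. For each fixed $n\ge7$, no algorithm decides whether a uniformly infine polynomial in $n$ variables with rational coefficients can be made affine, or whether its square can be made convex. The changes of variables considered do not introduce auxiliary variables.

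## 1. Introduction

Invex functions go back to Hanson [13]. Craven [9] named them after the observation that a convex function, written in curvilinear coordinates, remains invex. Sach, Lee and Kim [22] introduced the counterpart for equality constraints. A smooth map $h$ is *infine* on $\mathbb R^n$ at every point if, for all $x$ and $u$, there is a vector $\eta$ with

$$h(x)-h(u)=h'(u)\eta. \tag{1.1}$$

Here the model is an affine map written in curvilinear coordinates [22, Remark 3.2].

Both names suggest a converse problem: to recognize the functions which really are convex, or affine, in suitable coordinates. Such hidden convexity is also a working hypothesis in the analysis of algorithms [10]. For polynomials with rational coefficients, invexity and infineness can be decided by quantifier elimination. So can convexity, although this is NP-hard [1]. One may therefore hope that some decidable strengthening of (1.1) describes the maps which can be made affine.

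The strongest structural results known to us concern the Polyak–Łojasiewicz (PL) inequality. Boumal, Criscitiello and Rebjock [7] proved that a smooth PL function on $\mathbb R^n$ is a convex quadratic in suitable smooth coordinates exactly when its set of minimizers is diffeomorphic to a Euclidean space. An earlier normal form for a single minimizer is in [12], and weaker hypotheses are treated in [24]. It is also shown in [7] that every contractible manifold is the set of minimizers of some smooth PL function. That construction does not give polynomials. Nor does ordinary polynomial approximation suffice, because both the inequality and the obstruction to convexity concern behaviour at infinity.

We work with *uniformly infine* maps, whose derivatives have uniformly bounded right inverses. The squared norm of such a map is a PL function. We have three aims:

1. To determine the solution sets of uniformly infine polynomial systems, and the sets of minimizers of nonconstant PL polynomials. In each dimension $d\neq4$ and each positive codimension, they are exactly the interiors of compact contractible manifolds (Theorem 4.1).
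2. To find the dimensions in which every uniformly infine polynomial map $\mathbb R^n\to\mathbb R^l$ can be made affine. This happens if and only if $n-l\le3$ (Theorem 4.2).
3. To show that, for each fixed $n\ge7$, it is undecidable whether a polynomial $H$ with $\|\nabla H\|\ge1$ can be made affine, and whether a PL polynomial can be made convex (Theorem 5.1 and Corollary 5.1).

Thus no decidable condition on polynomials characterizes convexity after a change of variables. Throughout, a change of variables preserves the number of variables. This restriction is essential (Remark 5.1).

Several ideas are borrowed. Covering a polyhedron by balls whose boundaries form an algebraic set comes from the work of Akbulut and King on links of singularities [2, 3]. We adapt it to prescribe the sign of one polynomial on large spheres. The use of a term of high degree to control a polynomial outside a ball is standard. The undecidable problem which we encode is the one behind Novikov's theorem on the recognition of spheres [26, §10]. Nabutovsky [20] applied that theorem to compact algebraic hypersurfaces. The main work here is to prescribe the zero set while keeping the gradient away from zero on the whole space.

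Section 2 states the results which we quote. Section 3 introduces uniformly infine maps and gives a method of constructing polynomial ones. Section 4 contains the classification, and Section 5 the undecidability theorem.

## 2. Preliminaries

Smooth means $C^\infty$, and manifolds are smooth unless stated otherwise. For $z\in\mathbb R^n$ we write $r=\|z\|$. The closed ball and the sphere of radius $R$ about the origin are $B_R$ and $S_R$. We write $D^n$ for the closed unit ball. If $F$ is a function, $\nabla_TF(z)$ is the component of $\nabla F(z)$ orthogonal to $z$.

We use the following properties of semialgebraic sets [6].

- Compact pairs can be triangulated, and the curve selection lemma holds.
- A smooth semialgebraic function has finitely many critical values.
- A continuous semialgebraic map is trivial over each member of some finite semialgebraic partition of its target (Hardt's theorem).
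- If a semialgebraic function $c(r)$ is nonzero for large $r$, then $rc'(r)/c(r)$ has a finite limit at infinity, and $|c(r)|\ge r^{-b}$ for some $b$ and all large $r$.

Let $V$ be a compact $d$-manifold with nonempty boundary. Choose a smooth function $\rho\ge0$ on $V$ which vanishes exactly on $\partial V$ and has no critical point there. Put

$$E(V)=\{(v,t)\in V\times\mathbb R:\ t^2\le\rho(v)\}. \tag{2.1}$$

This is $V\times[-1,1]$ with its corners rounded. Its boundary is the double of $V$. The two halves of the boundary are

$$\partial_\pm E(V)=\partial E(V)\cap\{\pm t\ge0\}.$$

If $V$ is contractible and $d\geq2$, then $\partial V$ is connected by duality. Hence $\partial E(V)$ is simply connected by van Kampen's theorem.

**PROPOSITION 2.1.** *The following statements hold.*

1. *A compact contractible $d$-manifold is diffeomorphic to $D^d$ if $d\le3$, or if $d\ge6$ and its boundary is simply connected. In particular, $E(V)$ is diffeomorphic to $D^{d+1}$ for every compact contractible $V$ of dimension $d\ge5$.*
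2. *Let $n\ge6$, and let a closed smooth hypersurface divide $\partial D^n$ into compact contractible manifolds $N_-$ and $N_+$. Then some diffeomorphism $E(N_+)\to D^n$ maps $\partial_\pm E(N_+)$ onto $N_\pm$.*
3. *Homeomorphic contractible manifolds without boundary, of dimension different from $4$, are diffeomorphic.*
4. *If $V$ is compact, $d\ge3$ and $\operatorname{int}V$ is homeomorphic to $\mathbb R^d$, then $\partial V$ is simply connected.*

Statement 1 is classical for $d\le2$. It follows from Perelman's theorem [19] for $d=3$ and from Smale's theorem [23] for $d\ge6$. Statement 2 is the relative $h$-cobordism theorem [23]: the disk is a simply connected $h$-cobordism between $N_-$ and $N_+$ which is a product over their common boundary. Statement 3 is classical in dimensions at most $3$ and follows from smoothing theory [16] in dimensions at least $5$. Statement 4 expresses the simple connectivity of $\mathbb R^d$ at infinity.

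**PROPOSITION 2.2.** *The following statements hold.*

1. (Mazur [18], Kervaire [15].) *For every $d\ge4$ there is a compact contractible $d$-manifold $W$ such that $\pi_1(\partial W)\ne1$ and $E(W)$ is diffeomorphic to $D^{d+1}$.*
2. (Kervaire [15].) *Let $d\ge6$, and let $\Gamma$ be a finitely presented group with $H_1(\Gamma;\mathbb Z)=H_2(\Gamma;\mathbb Z)=0$. Then $\Gamma\cong\pi_1(\partial W)$ for some compact contractible $d$-manifold $W$.*
3. (Novikov, see [26, §10].) *There is a computable sequence of finite presentations of groups $\Gamma_j$, with $H_1(\Gamma_j;\mathbb Z)=H_2(\Gamma_j;\mathbb Z)=0$, such that the set $\{j:\Gamma_j=1\}$ is not recursive.*

We shall also need a simple observation.

**PROPOSITION 2.3.** *Let $X$ be a semialgebraic submanifold of $\mathbb R^n$ without boundary which is closed as a subset. For large $R$, the set $V=X\cap B_R$ is a compact manifold with boundary $X\cap S_R$, and $X$ is diffeomorphic to $\operatorname{int}V$.*

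*Proof.* The function $r^2$ is proper on $X$ and has finitely many critical values. If $R^2$ exceeds all of them, its gradient flow identifies $X\cap\{r\ge R\}$ with $\partial V\times[R,\infty)$. □

## 3. Uniformly Infine Maps

**DEFINITION 3.1.** A smooth map $h:\mathbb R^n\to\mathbb R^l$ is *uniformly infine* if, for some $c>0$,

$$\|h'(u)^{\mathsf T}\lambda\|\ge c\|\lambda\|\qquad(u\in\mathbb R^n,\ \lambda\in\mathbb R^l). \tag{3.1}$$

In this case (1.1) has a solution with $\|\eta\|\le c^{-1}\|h(x)-h(u)\|$. For a nonconstant real-valued function, the existence of such solutions is equivalent to (3.1), which then reads $\|\nabla h\|\ge c$.

**DEFINITION 3.2.** A map $h$ on $\mathbb R^n$ is *linearizable* if it is the composition of an affine map with a diffeomorphism of $\mathbb R^n$. A function $f$ is *convexifiable* if $f\circ\Phi^{-1}$ is convex for some homeomorphism $\Phi$ of $\mathbb R^n$ onto a convex subset of $\mathbb R^n$.

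A smooth function $f$, bounded below, is a *PL function* if $\|\nabla f\|^2\ge\mu\,(f-\inf f)$ on $\mathbb R^n$ for some $\mu>0$.

**EXAMPLE 3.1.** The polynomial $y(1+x^2)$ is uniformly infine. Together with $x$ it forms a smooth coordinate system on $\mathbb R^2$, so it is linearizable (see [14]). The polynomial $x+x^2y$ has no critical point and is therefore infine. Its zero set is disconnected, so it is not linearizable.

Uniformity excludes obstructions of this elementary kind. The next result is known in substance (see [7, 21]).

**PROPOSITION 3.1.** *Let $h:\mathbb R^n\to\mathbb R^l$ be uniformly infine, and put $X=h^{-1}(0)$ and $d=n-l$. Then $X$ is a contractible $d$-manifold, and $\|h\|^2$ is a PL function whose set of minimizers is $X$. Consider the conditions:*

*(a) $X$ is diffeomorphic to $\mathbb R^d$;*

*(b) $h$ is linearizable;*

*(c) $\|h\|^2$ is convexifiable;*

*(d) $X$ is homeomorphic to a convex subset of a Euclidean space;*

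*(e) $X$ is homeomorphic to $\mathbb R^d$.*

*Then* (a) ⇒ (b) ⇒ (c) ⇒ (d) ⇒ (e), *and all five are equivalent if $d\ne4$.*

*Proof.* For $y\in\mathbb R^l$, the vector field $h'^{\mathsf T}(h'h'^{\mathsf T})^{-1}y$ is smooth and bounded. Its time-one map $\varphi_y$ satisfies $h\circ\varphi_y=h+y$. Thus $(x,y)\mapsto\varphi_y(x)$ is a diffeomorphism $X\times\mathbb R^l\to\mathbb R^n$, with inverse $z\mapsto(\varphi_{-h(z)}(z),h(z))$. This proves that $X$ is nonempty and contractible, and that (a) ⇒ (b).

By (3.1), the function $f=\|h\|^2$ satisfies $\|\nabla f\|^2\ge4c^2f$. The implications (b) ⇒ (c) ⇒ (d) are immediate. A convex set which is a topological manifold without boundary is open in its affine hull, by invariance of domain. This gives (d) ⇒ (e). Finally, (e) ⇒ (a) for $d\ne4$ by Proposition 2.1(3). □

We now show that a polynomial with a suitable sign pattern on large spheres can be modified into a uniformly infine one.

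**DEFINITION 3.3.** A function $G$ *splits $S_R$ with type $V$* if $0$ is a regular value of $G|_{S_R}$ and some diffeomorphism $E(V)\to B_R$ maps $\partial_\pm E(V)$ onto $S_R\cap\{\pm G\ge0\}$.

**PROPOSITION 3.2.** *Let $X$ be a manifold and $G$ a polynomial on $\mathbb R^n$. Assume that $G$ splits every sufficiently large sphere with a type whose interior is diffeomorphic to $X$. Then there are a polynomial $Q$ with rational coefficients and a rational number $R_1>0$ such that, for all large integers $k$, the polynomial*

$$H=Q+(r/R_1)^{2k}G \tag{3.2}$$

*is uniformly infine and $H^{-1}(0)$ is diffeomorphic to $X$.*

*Proof. Step 1: estimates at infinity.* We claim that there are $R$, $b$ and $\nu_0$ such that

$$|G|+\|\nabla_TG\|\ge r^{-b},\qquad \Big\|\nabla G+\nu\,G\,\frac{z}{r^2}\Big\|\ge r^{-b} \tag{3.3}$$

whenever $r\ge R$ and $\nu\ge\nu_0$.

The minimum of $|G|+\|\nabla_TG\|$ on $S_r$ is a semialgebraic function of $r$ which is positive for large $r$. This gives the first inequality.

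Suppose that the vector in the second inequality vanishes at points $(z,\nu)$ with both $r$ and $\nu$ arbitrarily large. By curve selection, it vanishes along a smooth semialgebraic curve $(z(r),\nu(r))$ with $\|z(r)\|=r$ and $\nu(r)\to\infty$. Put $c(r)=G(z(r))$. By the first inequality $c(r)\ne0$. Moreover,

$$c'(r)=-\nu(r)\,c(r)\,\frac{\langle z(r),z'(r)\rangle}{r^2}=-\frac{\nu(r)\,c(r)}{r}.$$

This is impossible, since $rc'/c$ has a finite limit. So for some $\nu_0$ the vector is nonzero for all $\nu\ge\nu_0$ and all large $r$.

Fix such an $r$. Near the zeros of $G$ on $S_r$, the norm of the vector is at least $\|\nabla_TG\|$, which is bounded away from zero. On the rest of $S_r$ the norm tends uniformly to infinity with $\nu$. Its infimum over $S_r\times[\nu_0,\infty)$ is therefore positive. This infimum is semialgebraic in $r$, and (3.3) follows.

*Step 2: choice of $Q$.* Increase $R$ so that $G$ splits $S_R$ with a type $V$ whose interior is diffeomorphic to $X$. Identify $B_R$ with $E(V)$. Extend the function $F=t$ and the vector field $\xi=\partial/\partial t$ smoothly to $\mathbb R^n$.

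On $B_R$ the function $F$ has no critical point. Its zero set there is $V$, and this set is transverse to $S_R$. Since $\xi(t^2-\rho)=2t$, the functions $F$, $G$ and $\langle\xi,z\rangle$ have the same sign at each point of $S_R$. Along their common zero set $M\subset S_R$, the vectors $\nabla_TF$ and $\nabla_TG$ are nonzero and positively proportional.

Hence there is a bounded open neighbourhood $O$ of $M$ such that

$$\langle\nabla F,\nabla_TG\rangle>0\quad\text{on }\overline O. \tag{3.4}$$

Choose $R_2>R$ so close to $R$ that, for the shell $A=\{R\le r\le R_2\}$,

$$\langle\nabla F,\xi\rangle>0,\qquad FG>0,\qquad G\,\langle\xi,z\rangle>0\quad\text{on }A\setminus O. \tag{3.5}$$

Every smooth function in a suitable $C^1(B_R)$-neighbourhood of $F$ has no critical point in $B_R$ and, by transversality, has zero set in $B_R$ diffeomorphic to $V$. Choose a polynomial $Q$ with rational coefficients in the interior of this neighbourhood. Take it so close to $F$ in $C^1$ on $B_{R_2}\cup\overline O$ that (3.4) and (3.5) hold with $Q$ in place of $F$. Choose a rational $R_1\in(R,R_2)$, and put $w=(r/R_1)^{2k}$. Then

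$$\nabla H=\nabla Q+w\Big(\nabla G+2k\,G\,\frac z{r^2}\Big). \tag{3.6}$$

*Step 3: the gradient of $H$.* Let $k$ be large. We consider four regions.

On $B_R$ we have $wG\to0$ in $C^1$. Thus $H$ has no critical point there, and $H^{-1}(0)\cap B_R$ is diffeomorphic to $V$.

On $A\cap O$, (3.4) and (3.6) give

$$\langle\nabla H,\nabla_TG\rangle=\langle\nabla Q,\nabla_TG\rangle+w\|\nabla_TG\|^2>0.$$

Hence $\nabla_TH\ne0$ there.

On the compact set $A\setminus O$, the bracket in (3.6) has positive inner product with $\xi$, by (3.5). Hence $\langle\nabla H,\xi\rangle>0$. Also $H\ne0$ on this set, since $Q$ and $G$ have the same sign.

For $r\ge R_2$ we have $wr^{-b}\ge1+|Q|+\|\nabla Q\|$, because $R_2>R_1$ and $Q$ is fixed. By (3.3),

$$\|\nabla H\|\ge1,\qquad |H|+\|\nabla_TH\|\ge1 .$$

So $\nabla H$ never vanishes and has norm at least $1$ outside a compact set. Therefore $H$ is uniformly infine.

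*Step 4: the zero set.* Step 3 shows that $\nabla_TH\ne0$ at every zero of $H$ with $r\ge R$. Thus the proper function $r$ has no critical point on that part of $H^{-1}(0)$. It follows that $H^{-1}(0)$ is $V$ with an open collar attached, and so it is diffeomorphic to $X$. □

The simplest choice of $G$ is a form of odd degree. Its zero set is symmetric under $z\mapsto-z$, so this choice produces two copies of a given manifold.

**PROPOSITION 3.3.** *Let $W$ be a compact contractible manifold of dimension $d\ge4$, let $n=d+1$, and assume that $E(W)$ is diffeomorphic to $D^n$. Then there is a polynomial $H$ on $\mathbb R^n$ with rational coefficients such that:*

*(i) $\|\nabla H\|\ge1$ everywhere;*

*(ii) $0$ is a regular value of the restriction of the leading form of $H$ to $S_1$, and the zero set $M_H$ of this restriction is nonempty and connected;*

*(iii) $\pi_1(M_H)\cong\pi_1(\partial W)*\pi_1(\partial W)$.*

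*Proof.* Identify a closed half-disk at a boundary point of $W$ with $\{v\in D^d:v_1\le\frac12\}$. Choose $\rho$ in (2.1) equal to $1-\|v\|^2$ on this half-disk. The part of $E(W)$ lying over it is then $\{z\in D^n:z_1\le\frac12\}$. By the disk theorem and the uniqueness of collars [17], there is a diffeomorphism $\Psi:E(W)\to D^n$ which is the identity on this part.

Remove the cap $\{v_1\le-\frac12\}$ from $W$. Glue two copies of what remains along the slab $\{|v_1|<\frac12\}$ by the map $v\mapsto-v$. The result $V$ is a boundary connected sum of two copies of $W$, so

$$\pi_1(\partial V)\cong\pi_1(\partial W)*\pi_1(\partial W).$$

Define a map $E(V)\to D^n$ by $\Psi(v,t)$ over the first copy and by $-\Psi(v,-t)$ over the second. The two formulas agree over the slab and give a diffeomorphism. It transforms $t$ into an odd function on $D^n$, whose restriction $\phi$ to $S_1$ has $0$ as a regular value.

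Approximate $\phi$ in $C^1(S_1)$ by an odd polynomial with rational coefficients. Multiplying its homogeneous parts by powers of $r^2$, we obtain an odd form $G$ with the same restriction to $S_1$. If the approximation is close enough, an isotopy of $S_1$ carries $\{\pm\phi\ge0\}$ to $\{\pm G\ge0\}$, and this isotopy extends over $D^n$. By homogeneity, $G$ splits every sphere $S_R$ with type $V$.

Apply Proposition 3.2. For large $k$, the leading form of (3.2) is a positive multiple of $r^{2k}G$. This gives (ii) and (iii). Multiplication by a large integer gives (i). □

**REMARK 3.1.** Let $H$ be any polynomial satisfying (i) and (ii). As $R\to\infty$, the functions $R^{-\deg H}H(R\,\cdot)$ converge in $C^1(S_1)$ to the leading form. Hence $H^{-1}(0)\cap S_R$ is diffeomorphic to $M_H$ for large $R$. By Propositions 2.3 and 3.1, $H^{-1}(0)$ is diffeomorphic to the interior of a compact contractible manifold with boundary $M_H$.

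## 4. Solution sets of uniformly infine polynomial systems

To obtain one copy of a prescribed manifold we must break the antipodal symmetry. This is done in two lemmas.

Let $n=d+1$ with $d\ge2$, and write $\mathbb S$ for the unit sphere of $\mathbb R^n$. We identify $\mathbb R^d$ with the open upper hemisphere through the chart $x=(z_1,\dots,z_d)/z_n$.

**LEMMA 4.1.** *Let $K\subset\mathbb R^d$ be a compact contractible polyhedron. There are forms $P$ and $\tau$ on $\mathbb R^n$, with $\tau$ of odd degree, such that for all small $\delta>0$ the set*

$$T_\delta=\{z\in\mathbb S:\ P(z)=0,\ \tau(z)\ge\delta\}$$

*is contractible and $\mathbb S\setminus T_\delta$ is homeomorphic to $\mathbb S\setminus K$.*

*Proof. Step 1: a division into cells.* Triangulate a large cube finely, with $K$ as a full subcomplex. After rescaling, we may assume that the cube contains the unit ball and that all simplices meeting $K$ lie in the interior of this ball. Let $\lambda_v$ be the barycentric coordinate of a vertex $v$, and let $J$ be the set of vertices of $K$. For $v\in J$, extend $\lambda_v$ by zero. Put

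$$\varepsilon=\frac1{4(d+1)},\qquad Y=\{x:\ \max_{v\in J}\lambda_v(x)\ge\varepsilon\}.$$

Let $s=\sum_{v\in J}\lambda_v$. Since $K$ is full, $K=\{s=1\}$. Every point with $0<s<1$ lies on a unique segment, within its simplex, joining a point of $K$ to a point of $\{s=0\}$. Along this segment $\max_{v\in J}\lambda_v$ decreases linearly from a value at least $4\varepsilon$ to $0$. Sliding along these segments gives a deformation retraction of $Y$ onto $K$ and a homeomorphism $\mathbb S\setminus Y\to\mathbb S\setminus K$. In particular, $\mathbb S\setminus Y$ is connected, by Alexander duality.

For a simplex $\sigma$ of $K$, regarded as a set of vertices, put

$$C_\sigma=\{x:\ \lambda_v(x)>\varepsilon\ \ (v\in\sigma),\quad\lambda_v(x)<\varepsilon\ \ (v\in J\setminus\sigma)\}.$$

This set lies in the star of $\sigma$ and contains the barycentre $b$ of $\sigma$. On that star $\lambda_v(b+u)=\lambda_v(b)+L_v(u)$, where $L_v$ is continuous and positively homogeneous. Hence $C_\sigma=\{b+u:\gamma(u)<1\}$, where

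$$\gamma(u)=\max\Big\{\max_{v\in\sigma}\frac{-L_v(u)}{\lambda_v(b)-\varepsilon},\ \max_{v\in J\setminus\sigma}\frac{L_v(u)}{\varepsilon}\Big\}.$$

A ray from $b$ can leave the star only after some $\lambda_v$ with $v\in\sigma$ has decreased to zero. So $\gamma(u)>0$ for $u\neq0$. Therefore $\overline{C_\sigma}$ is a closed topological $d$-ball with interior $C_\sigma$.

The sets $C_\sigma$ and $\mathbb S\setminus Y$ are thus the components of the complement of $\bigcup_{v\in J}\{\lambda_v=\varepsilon\}$.

*Step 2: making the walls algebraic.* For $v\in J$, mollify $\lambda_v$ with a small radius. Approximate the result by a polynomial in $C^1$ on $\{\|x\|\le3\}$, and subtract a high even power of $\|x\|/2$. We obtain a polynomial $p_v$ such that:

- $p_v<\varepsilon$ outside the unit ball;
- $|p_v-\lambda_v|<\varepsilon/2$ on the unit ball;
- on the unit ball, $\nabla p_v$ is as close as we wish to the gradient of the mollification.

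Put $\lambda_v^t=(1-t)\lambda_v+tp_v$ for $0\le t\le1$. Consider a point $x$ at which the set $I=\{v\in J:\lambda_v^t(x)=\varepsilon\}$ is nonempty. Then $\varepsilon/2<\lambda_v(x)<3\varepsilon/2$ for $v\in I$. Some vertex $w$ of the triangulation has $\lambda_w(x)\ge4\varepsilon$, and necessarily $w\notin I$.

The coordinates indexed by $I\cup\{w\}$ are positive on a ball about $x$ whose radius depends only on the triangulation. On this ball, for $u,v\in I$, the derivative of $\lambda_u$ in the direction $v-w$ is $1$ if $u=v$ and $0$ otherwise. The mollifications have the same derivatives at $x$, provided their radius was chosen smaller than that of the ball. We may therefore assume that the matrix

$$\big(\partial_{v-w}\lambda_u^t(x)\big)_{u,v\in I}$$

is invertible for all such $x$ and $t$. The directions $v-w$ are tangent to the open simplex containing $x$.

Embed the cube in a Euclidean space by its barycentric coordinates. Its open simplices form a Whitney stratification, and each $\lambda_v^t$ becomes the restriction of a polynomial. We have shown that $(\lambda_v^t-\varepsilon)_{v\in J}$ is transverse, on every stratum and for every $t$, to the stratification of $\mathbb R^J$ by signs. Thom's first isotopy lemma [11] gives a homeomorphism of the cube carrying each sign set of $(\lambda_v-\varepsilon)_{v\in J}$ onto the corresponding sign set of $(p_v-\varepsilon)_{v\in J}$. Extend it to $\mathbb S$ by coning over the complementary disk.

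Put $p=\prod_{v\in J}(p_v-\varepsilon)$ and $Z=\{x\in\mathbb R^d:p(x)=0\}$. Then $Z$ is a union of compact smooth hypersurfaces in general position. The components $C_0,C_1,\dots,C_m$ of $\mathbb S\setminus Z$ have the following properties:

- $C_0$ is homeomorphic to $\mathbb S\setminus K$, and $\mathbb S\setminus C_0$ is contractible;
- for $i\ge1$, the set $\overline{C_i}$ is a closed topological ball with interior $C_i$.

*Step 3: opening the cells.* The points lying on two or more of the hypersurfaces form a finite union of closed submanifolds of codimension two. They do not disconnect $\mathbb S$. So we can number the components in such a way that each $C_i$, $i\ge1$, adjoins a component of smaller index at a point $a_i$ lying on only one hypersurface.

Let $P$ be the homogenization of $p$. Writing $z=(z',z_n)$, put

$$\tau(z)=z_n\prod_{i=1}^m\|z'-z_na_i\|^2 .$$

This form has odd degree and is nonpositive on the closed lower hemisphere. On $Z$ it is nonnegative and vanishes only at the points $a_i$, which are nondegenerate minima. By the Morse lemma, for small $\delta$,

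$$T_\delta=Z\setminus(\Delta_1\cup\dots\cup\Delta_m),$$

where the $\Delta_i$ are small open smooth $(d-1)$-disks about the $a_i$, with disjoint closures.

Define $Y_0=\mathbb S\setminus C_0$ and $Y_i=Y_{i-1}\setminus(C_i\cup\Delta_i)$, so that $Y_m=T_\delta$. The boundary of $C_i$ meets no $\Delta_j$ with $j<i$. Hence the sets $Y_i$ are compact, and

$$Y_{i-1}=Y_i\cup\overline{C_i},\qquad Y_i\cap\overline{C_i}=\partial C_i\setminus\Delta_i .$$

The boundary of $\Delta_i$ is bicollared in the sphere $\partial C_i$. By the generalized Schoenflies theorem [8] and coning, the pair $(\overline{C_i},\Delta_i)$ is homeomorphic to a ball together with an open hemisphere of its boundary. This has two consequences.

First, $\overline{C_i}$ deformation retracts onto $\partial C_i\setminus\Delta_i$. Hence $Y_{i-1}$ deformation retracts onto $Y_i$.

Second, $C_i\cup\Delta_i$ is homeomorphic to $\Delta_i\times[0,\infty)$. The set $(\mathbb S\setminus Y_{i-1})\cup\Delta_i$ is a manifold with boundary $\Delta_i$, and $\mathbb S\setminus Y_i$ is obtained from it by attaching this open collar. Hence $\mathbb S\setminus Y_i$ is homeomorphic to $\mathbb S\setminus Y_{i-1}$.

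Induction on $i$ completes the proof. □

**LEMMA 4.2.** *Let $K$ be as in Lemma 4.1. There is a polynomial $G$ on $\mathbb R^n$ such that, for all large $R$:*

*(i) $0$ is a regular value of $G|_{S_R}$;*

*(ii) $S_R\cap\{G>0\}$ is homeomorphic to $\mathbb S\setminus K$;*

*(iii) $S_R\cap\{G\le0\}$ is contractible.*

*Proof.* Take $P$ and $\tau$ from Lemma 4.1. For $\delta,\beta>0$ put

$$U(\delta,\beta)=\{z\in\mathbb S:\ P^2\le\beta(\tau-\delta)\},\qquad \psi_\delta=\frac{P^2}{\tau-\delta}\quad\text{on }\mathbb S\cap\{\tau>\delta\}.$$

As $\beta\downarrow0$, the compact sets $U(\delta,\beta)$ decrease to $T_\delta$. Moreover,

$$U(\delta,\beta)\setminus T_\delta=\{0<\psi_\delta\le\beta\}. \tag{4.1}$$

Apply Hardt's theorem to the map $(z,\delta)\mapsto(\delta,\psi_\delta(z))$. The pairs $(\delta,\beta)$ for which $\beta$ is a critical value of $\psi_\delta$ form a semialgebraic set with empty interior. Take a cylindrical decomposition of the plane adapted to this set, to the axes and to Hardt's partition. For small $\delta>0$, the open band just above the $\delta$-axis has height at least a fixed power of $\delta$.

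Consequently there is an integer $a\ge0$ with the following property. For all small $\delta$ and $\beta=\delta^{2a+1}$, the number $\beta$ is a regular value of $\psi_\delta$, and there is a homeomorphism

$$\{0<\psi_\delta\le2\beta\}\ \cong\ \psi_\delta^{-1}(\beta)\times(0,2\beta] \tag{4.2}$$

under which $\psi_\delta$ is the second projection. For small $\delta$, also, $\delta$ is a regular value of $\tau|_{\mathbb S}$.

For a large integer $L$, define

$$G(z)=r^{2L}\Big(P(z/r)^2-r^{-2a-1}\,\tau(z/r)+r^{-2a-2}\Big).$$

The form $P^2$ has even degree and $\tau$ has odd degree. After expansion, therefore, only nonnegative even powers of $r$ occur, and $G$ is a polynomial. With $\delta=1/R$ and $\beta=\delta^{2a+1}$, the function $G(R\,\cdot)$ on $\mathbb S$ is a positive multiple of

$$g=P^2-\beta(\tau-\delta).$$

Put $U=U(\delta,\beta)=\{g\le0\}$.

(i) At a zero of $g$ with $P\ne0$ we have $dg=(\tau-\delta)\,d\psi_\delta\ne0$. At a zero with $P=0$ we have $\tau=\delta$ and $dg=-\beta\,d\tau\ne0$.

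(ii) By (4.1), the set in (4.2) is closed in $\mathbb S\setminus T_\delta$. Its frontier there lies in $\{\psi_\delta=2\beta\}$. Stretch $(\beta,2\beta]$ onto $(0,2\beta]$ in (4.2), and use the identity elsewhere. This is a homeomorphism from $\mathbb S\setminus U$ onto $\mathbb S\setminus T_\delta$, and Lemma 4.1 applies.

(iii) By (i), $U$ is a compact manifold with interior $\{\psi_\delta<\beta\}$. By (4.2), this interior deforms within itself into $U(\delta,\beta')$ for any $\beta'\in(0,\beta)$. Since $(U,T_\delta)$ is a triangulable pair, some neighbourhood of $T_\delta$ in $U$ deformation retracts onto $T_\delta$. This neighbourhood contains $U(\delta,\beta')$ when $\beta'$ is small. As $T_\delta$ is contractible, the inclusion $\operatorname{int}U\to U$ is null-homotopic. It is also a homotopy equivalence, so $U$ is contractible. □

**THEOREM 4.1.** *Let $d\ge1$, $d\ne4$ and $l\ge1$. For a $d$-manifold $X$ the following statements are equivalent:*

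*(a) $X$ is diffeomorphic to $h^{-1}(0)$ for a uniformly infine polynomial map $h:\mathbb R^{d+l}\to\mathbb R^l$;*

*(b) $X$ is diffeomorphic to the set of minimizers of a PL polynomial on $\mathbb R^{d+l}$;*

*(c) $X$ is diffeomorphic to the interior of a compact contractible manifold.*

*Proof.* (a) ⇒ (b): Apply Proposition 3.1.

(b) ⇒ (c): By [7, Theorem 1.2], the minimizers of a smooth PL function on a Euclidean space form a contractible, properly embedded submanifold without boundary. For a polynomial this set is algebraic, so Proposition 2.3 applies.

(c) ⇒ (a): It suffices to treat $l=1$. Indeed, if $H$ is uniformly infine, then so is $(z,y)\mapsto(H(z),y)$ with $y\in\mathbb R^{l-1}$, and the two zero sets are diffeomorphic.

Let $X=\operatorname{int}W$. If $d\le3$, then $X$ is diffeomorphic to $\mathbb R^d$ by Proposition 2.1(1), and a linear function will do.

Let $d\ge5$. By Proposition 2.1(1), the double $\partial E(W)$ is diffeomorphic to $\mathbb S$. Thus $W$ embeds in $\mathbb S$ with complement diffeomorphic to $X$. Move this copy of $W$ into the upper hemisphere. Being a compact smooth domain, it is carried onto a polyhedron $K\subset\mathbb R^d$ by a homeomorphism of $\mathbb S$. Then $K$ is contractible and $\mathbb S\setminus K$ is homeomorphic to $X$.

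Take $G$ from Lemma 4.2, and for large $R$ put $N_\pm=S_R\cap\{\pm G\ge0\}$. The manifold $N_-$ is contractible. The interior of $N_+$ is homeomorphic to $X$, so $N_+$ is contractible too. By Proposition 2.1(3), $\operatorname{int}N_+$ is diffeomorphic to $X$. Since $n=d+1\ge6$, Proposition 2.1(2) shows that $G$ splits $S_R$ with type $N_+$. Proposition 3.2 now gives the required polynomial. □

**THEOREM 4.2.** *Let $1\le l\le n$.*

1. *If $n-l\le3$, every uniformly infine polynomial map $\mathbb R^n\to\mathbb R^l$ is linearizable.*
2. *If $n-l\ge4$, there is a uniformly infine polynomial map $h:\mathbb R^n\to\mathbb R^l$ with rational coefficients such that $h^{-1}(0)$ is not homeomorphic to any convex subset of a Euclidean space. In particular, $h$ is not linearizable and the PL polynomial $\|h\|^2$ is not convexifiable.*

*Proof.* 1. By Propositions 3.1 and 2.3, the zero set is the interior of a compact contractible manifold of dimension at most $3$. By Proposition 2.1(1) it is diffeomorphic to a Euclidean space. Apply Proposition 3.1.

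2. As above, we may take $l=1$. Apply Proposition 3.3 to the manifold of Proposition 2.2(1). By Remark 3.1, the zero set is the interior of a compact manifold whose boundary is not simply connected. By Proposition 2.1(4), condition (e) of Proposition 3.1 fails. Hence so do (b), (c) and (d). □

**REMARK 4.1.** The first statement depends on the map being polynomial. For smooth PL functions, the Whitehead manifold already occurs as a three-dimensional set of minimizers [7].

**REMARK 4.2.** For $d=4$, the implications (a) ⇒ (b) ⇒ (c) of Theorem 4.1 remain valid, and Theorem 4.2 supplies non-Euclidean examples. We do not prove (c) ⇒ (a) in this dimension.

## 5. Undecidability and application to convexification

In this section a polynomial is given by the list of its rational coefficients. We use two algorithmic facts [5]. First-order sentences over the real field with rational coefficients are decidable. A triangulation of a compact semialgebraic set defined over $\mathbb Q$ can be computed.

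**THEOREM 5.1.** *Fix $n\ge7$. There is no algorithm which, given $H\in\mathbb Q[z_1,\dots,z_n]$ with $\|\nabla H\|\ge1$ on $\mathbb R^n$, decides which of the following alternatives holds:*

*(a) $H$ is a component of a diffeomorphism of $\mathbb R^n$;*

*(b) $H^{-1}(0)$ is not homeomorphic to any convex subset of a Euclidean space.*

*For every such $H$, exactly one of them holds.*

*Proof.* The last assertion follows from Proposition 3.1, since $d=n-1\ge6$.

Let $\Gamma_j$ be the groups of Proposition 2.2(3). Given $j$, we search for a polynomial $H$ with rational coefficients which satisfies conditions (i) and (ii) of Proposition 3.3 and

$$\pi_1(M_H)\cong\Gamma_j*\Gamma_j. \tag{5.1}$$

Condition (i) and the regularity required in (ii) are first-order sentences, so they can be tested. From a triangulation of $M_H$ we can test whether it is nonempty and connected, and compute a finite presentation of $\pi_1(M_H)$. If (5.1) holds, an enumeration of Tietze transformations eventually confirms it. We run these procedures for all polynomials in parallel and stop at the first success.

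By Propositions 2.2(2) and 2.1(1), there is a compact contractible $d$-manifold $W$ with $\pi_1(\partial W)\cong\Gamma_j$ and with $E(W)$ diffeomorphic to $D^n$. By Proposition 3.3, the search therefore stops. Its output $H_j$ is a computable function of $j$.

By Remark 3.1, $H_j^{-1}(0)$ is diffeomorphic to the interior of a compact contractible $d$-manifold $V_j$ with $\pi_1(\partial V_j)\cong\Gamma_j*\Gamma_j$.

If $\Gamma_j=1$, then $V_j$ is a disk by Proposition 2.1(1), and (a) holds by Proposition 3.1. If $\Gamma_j\ne1$, then (b) holds by Propositions 2.1(4) and 3.1.

An algorithm deciding between (a) and (b) would thus decide whether $\Gamma_j=1$. This contradicts Proposition 2.2(3). □

**COROLLARY 5.1.** *Fix $n\ge7$. No algorithm decides whether a polynomial $f\in\mathbb Q[z_1,\dots,z_n]$ is convexifiable, even under the assumptions that $\min f=0$ and $\|\nabla f\|^2\ge4f$. The same holds if the change of variables is required to be a diffeomorphism, or if convexity is replaced by quasiconvexity.*

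*Proof.* Take $f=H^2$ in Theorem 5.1. In case (a), a diffeomorphism of $\mathbb R^n$ transforms $f$ into the square of a coordinate. In case (b), no homeomorphism makes the set of minimizers of $f$ convex. □

One can bound the degree instead of the number of variables, if uniformity is given up.

**COROLLARY 5.2.** *Consider polynomial maps $h$ of degree at most $3$ with rational coefficients, with any numbers of variables and components, whose derivative is onto at every point. These maps are infine at every point. No algorithm decides whether such a map is linearizable, or whether the invex polynomial $\|h\|^2$, of degree at most $6$, is convexifiable.*

*Proof.* Infineness follows from the surjectivity of the derivative. For the same reason, every critical point of $\|h\|^2$ is a zero of $h$, so $\|h\|^2$ is invex.

We use the degree reduction of Bass, Connell and Wright [4]. Suppose that a component $h_i$ contains a term $p_1p_2$ of maximal degree $k\ge4$, where $p_1$ and $p_2$ are monomials of degree at least $2$, the coefficient being included in $p_1$. Add two variables $u,v$ and two components $u+p_1$, $v+p_2$. Replace $h_i$ by

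$$h_i-(u+p_1)(v+p_2).$$

This removes the term $p_1p_2$ and creates only terms of degree less than $k$.

Starting from $H$ as in Theorem 5.1, finitely many such steps give a map

$$h=\alpha_1\circ(H\times\mathrm{id})\circ\alpha_2$$

of degree at most $3$. Here $\alpha_1$ and $\alpha_2$ are polynomial automorphisms and $\alpha_1(0)=0$. The derivative of $h$ is everywhere onto, and $h^{-1}(0)$ is diffeomorphic to $H^{-1}(0)$.

In case (a) of Theorem 5.1, the components of $h$ form part of a global smooth coordinate system. Then $h$ is linearizable and $\|h\|^2$ is convexifiable. In case (b), neither property holds, because each would make $h^{-1}(0)$ homeomorphic to a convex set. □

**REMARK 5.1.** The prohibition of auxiliary variables matters. If $H$ is a uniformly infine function with zero set $X$, the proof of Proposition 3.1 shows that $X\times\mathbb R$ is diffeomorphic to $\mathbb R^n$. Hence $(z,s)\mapsto H(z)$ is always linearizable on $\mathbb R^{n+1}$. This is an instance of the stabilization of contractible manifolds [25]; for PL functions see [7, Corollary 1.9]. Likewise, $H^2$ is always geodesically convex for some complete Riemannian metric [7, Theorem 1.10]. The undecidable question is whether ordinary convexity can be reached in the original number of variables.

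**REMARK 5.2.** For $n\le4$, every uniformly infine polynomial is linearizable by Theorem 4.2. For $n=5$ and $n=6$ both answers occur, and we do not know whether linearizability is decidable.

## References

1. Ahmadi, A. A., Olshevsky, A., Parrilo, P. A. and Tsitsiklis, J. N. (2013), NP-hardness of deciding convexity of quartic polynomials and related problems, *Math. Programming* 137, 453–476.
2. Akbulut, S. and King, H. (1981), The topology of real algebraic sets with isolated singularities, *Ann. of Math.* 113, 425–446.
3. Akbulut, S. and King, H. (1981), All knots are algebraic, *Comment. Math. Helv.* 56, 339–351.
4. Bass, H., Connell, E. H. and Wright, D. (1982), The Jacobian conjecture: reduction of degree and formal expansion of the inverse, *Bull. Amer. Math. Soc.* 7, 287–330.
5. Basu, S., Pollack, R. and Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin.
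6. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.
7. Boumal, N., Criscitiello, C. and Rebjock, Q. (2026), Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972.
8. Brown, M. (1960), A proof of the generalized Schoenflies theorem, *Bull. Amer. Math. Soc.* 66, 74–76.
9. Craven, B. D. (1981), Invex functions and constrained local minima, *Bull. Austral. Math. Soc.* 24, 357–366.
10. Fatkhullin, I., He, N. and Hu, Y. (2024), Stochastic optimization under hidden convexity, arXiv:2401.00108.
11. Goresky, M. and MacPherson, R. (1988), *Stratified Morse Theory*, Springer, Berlin.
12. Grüne, L., Sontag, E. D. and Wirth, F. R. (1999), Asymptotic stability equals exponential stability, and ISS equals finite energy gain – if you twist your eyes, *Systems Control Lett.* 38, 127–134.
13. Hanson, M. A. (1981), On sufficiency of the Kuhn–Tucker conditions, *J. Math. Anal. Appl.* 80, 545–550.
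14. Joiţa, C. and Tibăr, M. (2014), Bifurcation values of families of real curves, arXiv:1403.4808.
15. Kervaire, M. A. (1969), Smooth homology spheres and their fundamental groups, *Trans. Amer. Math. Soc.* 144, 67–72.
16. Kirby, R. C. and Siebenmann, L. C. (1977), *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations*, Princeton University Press, Princeton, NJ.
17. Kosinski, A. A. (1993), *Differential Manifolds*, Academic Press, Boston.
18. Mazur, B. (1961), A note on some contractible 4-manifolds, *Ann. of Math.* 73, 221–228.
19. Morgan, J. and Tian, G. (2007), *Ricci Flow and the Poincaré Conjecture*, American Mathematical Society, Providence, RI.
20. Nabutovsky, A. (1989), Nonrecursive functions in real algebraic geometry, *Bull. Amer. Math. Soc.* 20, 61–65.
21. Rabier, P. J. (1997), Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds, *Ann. of Math.* 146, 647–691.
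22. Sach, P. H., Lee, G. M. and Kim, D. S. (2003), Infine functions, nonsmooth alternative theorems and vector optimization problems, *J. Global Optim.* 27, 51–81.
23. Smale, S. (1962), On the structure of manifolds, *Amer. J. Math.* 84, 387–399.
24. Sontag, E. D. (2026), Smooth globally PŁ functions are nonlinear least-squares, and so are their gradient-dominated cousins, arXiv:2608.08849.
25. Stallings, J. (1962), The piecewise-linear structure of Euclidean space, *Proc. Cambridge Philos. Soc.* 58, 481–488.
26. Volodin, I. A., Kuznetsov, V. E. and Fomenko, A. T. (1974), The problem of discriminating algorithmically the standard three-dimensional sphere, *Russian Math. Surveys* 29(5), 71–172.
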